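# Extrapolating from Few-Shot Tasks: PAC-Bayes Bounds and Minimax Rates for Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner sees $N$ tasks with $M$ labels each, but its inductive bias may later be used on tasks with $K\ge M$ labels. This paper studies the price of that extrapolation for realizable binary tasks from a class of VC dimension $d$. For every $M\ge d$ and every base-learner, we obtain a PAC-Bayes bound on the $K$-shot loss with no task-level term. Its width is of order $(K/M)^{\gamma}\sqrt{(\mathrm{KL}+\log N)/N}$, with $\gamma=2d$ in general and $\gamma=d$ for linear classes. We prove that the exponent $d$ is optimal.

As a consequence, the minimax rate for learning an $\alpha$-Hölder prior over linear classes is
$$(NM^{2d})^{-\frac{\alpha}{2\alpha+3d}}+N^{-\frac{\alpha}{2\alpha+d}},$$
up to constants when $M=d$ and up to logarithms otherwise. For general VC classes, we improve both the upper and the lower bound of Yang, Hanneke and Carbonell, and determine the exponent of $N$ within a factor $5/3$.

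## 1 Introduction

What a learner can infer from a small sample depends on its *inductive bias*. *Meta-learning* estimates this bias, represented by a *hyperparameter*, from a collection of related tasks (Baxter, 2000). In the PAC-Bayes approach, the hyperparameter usually specifies a prior over hypotheses.

The quality of a hyperparameter is its *meta-generalization loss*, the expected loss of the base-learner on a new task. Standard bounds on this loss contain an environment-level term, which decreases with the number of tasks $N$, and a task-level term, which decreases with the number of examples per task $M$. The second term remains however many tasks are observed. These bounds also concern new tasks of the same size as the training tasks. This raises a basic question: *how many small tasks are needed to evaluate, or to learn, an inductive bias intended for larger tasks?*

We answer this question for linear classes, and up to a constant factor in the exponent for all VC classes. The main tool is an unbiased estimate of the entire labeling of a sample, computed from a few randomly chosen labels.

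**Related Work.** PAC-Bayes meta-learning was introduced by Pentina & Lampert (2014) and developed by Amit & Meir (2018) and Rothfuss et al. (2021). Rezazadeh (2022) unified such bounds through convex functions at the two levels, and Zakerinia & Lampert (2025) obtained fast rates for unequal sample sizes. These results hold for general bounded losses and retain a task-level term. Holding out examples removes that term, but evaluates the base-learner only at sample sizes $K<M$. Aliakbarpour et al. (2024) and Alon et al. (2024) showed that boundedly many examples per task can suffice to select a good hypothesis class. Their objective is the best error within that class, rather than the $K$-shot loss or the prior.

The closest work is by Yang, Hanneke & Carbonell (2013, 2018). They proved that $d$ examples per task identify a prior over a VC class, and that fewer may not. They also compared the laws of long and short samples, at the cost of a polynomial factor and a square root. For $\alpha$-Hölder priors and $M=d$, they bounded the minimax rate by
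$$\tilde O\Big(N^{-\frac{\alpha^2}{2(d+2\alpha)(\alpha+2(d+1))}}\Big)\qquad\text{and}\qquad \Omega\Big(N^{-\frac{\alpha}{2\alpha+2d}}\Big),$$
leaving a gap between exponents of order $1/d^2$ and $1/d$.

Our proofs use the one-inclusion graph of Haussler, Littlestone & Warmuth (1994) and the polytope decomposition of Varchenko (1987) and Lawrence (1991). Inverting an erasure operator with bounded signed weights is an idea from population recovery (Moitra & Saks, 2013). Our lower bounds use a product version of the interval-censoring model (Groeneboom & Wellner, 1992).

**Contributions.**

- We construct unbiased signed reconstructions of polynomial cost for every VC class, and with the optimal exponent for linear classes (Section 3).
- We derive a PAC-Bayes bound for every target size $K\ge M$ whose width vanishes as $N\to\infty$ with $M$ fixed. We also prove a lower bound that matches it, up to logarithms, for linear classes (Section 3).
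- We determine the minimax rate for learning a prior over linear classes, jointly in $N$ and $M$. We also show that a marginal-likelihood hyper-posterior extrapolates without knowing the class (Section 5).

## 2 Notations, Definitions and Methods

We write $[n]=\{1,\dots,n\}$, $\mathrm D(\cdot\|\cdot)$ for the KL divergence, and $e_c$ for the unit mass at $c$. The total variation norm of a signed measure is $\|\sigma\|$, so that $\|\sigma\|=\sum_c|\sigma(c)|$ on a finite set. For $c\in C\subseteq\{0,1\}^n$ and $S\subseteq[n]$, the restrictions to $S$ are $c_S$ and $C_S$. All sets and maps that we integrate are assumed measurable.

### 2.1 Conventional single-task learning

Let $\mathcal W$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$. For $x\in\mathcal X^n$, write $w(x)=(w(x_1),\dots,w(x_n))$ and $\mathcal W(x)=\{w(x):w\in\mathcal W\}$.

We call $\mathcal W$ *linear of dimension $d$* if, for fixed maps $\phi:\mathcal X\to\mathbb R^d$ and $b:\mathcal X\to\mathbb R$, each member has the form
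$$w_\theta(x)=\mathbf 1\{\langle\theta,\phi(x)\rangle\ge b(x)\},\qquad\theta\in\mathbb R^d .$$
Such classes have VC dimension at most $d$. They include linear heads on an arbitrary feature map.

A task $t$ consists of an input distribution $\mathrm P_{X|t}$ and a target $w_t\in\mathcal W$ that labels the inputs. A base-learner with hyperparameter $u\in\mathcal U$ maps $K$ labeled examples to a possibly randomized classifier, which need not belong to $\mathcal W$.

Put $n=K+1$. For $x\in\mathcal X^n$ and $c\in\{0,1\}^n$, let $F_u(x,c)\in[0,1]$ be the probability that the base-learner, trained on $(x_j,c_j)_{j\le K}$, does not predict $c_n$ at $x_n$.

### 2.2 Meta-Learning

Tasks are drawn independently from an unknown environment $\mathrm P_T$. The *$K$-shot meta-generalization loss* is
$$\mathrm L_K(u)=\mathbb E_{T\sim\mathrm P_T}\,\mathbb E_{X\sim \mathrm P_{X|T}^{\,n}}\,F_u\big(X,w_T(X)\big).$$

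Each of the $N$ training tasks supplies $M\le n$ labeled examples and $n-M$ unlabeled inputs. When all tasks share one input distribution, the unlabeled inputs can be drawn from that distribution, and nothing beyond the $M$ examples is needed from the task.

After a random shuffle, task $i$ gives $(X_i,S_i,Y_i)$. Here $X_i\sim\mathrm P_{X|T_i}^{\,n}$, the set $S_i$ is an independent uniform $M$-subset of $[n]$, and $Y_i=w_{T_i}(X_i)_{S_i}$. The meta-learner has a data-free hyper-prior $\mathcal P$ on $\mathcal U$ and chooses a hyper-posterior $\mathcal Q$.

### 2.3 Signed reconstructions

Let $C\subseteq\{0,1\}^n$. A *reconstruction of order $m$* assigns a signed measure $R(S,y)$ on $C$ to each $m$-subset $S\subseteq[n]$ and each $y\in\{0,1\}^S$, so that
$$\mathbb E_S\,R(S,c_S)=e_c\qquad\text{for every }c\in C, \tag{1}$$
where $S$ is uniform. Its *cost* is $\max_{S,y}\|R(S,y)\|$.

For each $C$ admitting a reconstruction, we fix one of least cost. We write $\Lambda(n,m)$ for the supremum of this least cost over $C=\mathcal W(x)$, $x\in\mathcal X^n$.

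Let $\sigma$ be a signed measure on $C$, with marginal $\sigma_S$ on $S$. Integrating (1) gives $\sigma=\mathbb E_S\sum_y\sigma_S(y)R(S,y)$, and hence
$$\|\sigma\|\le \mathrm{cost}(R)\;\mathbb E_S\|\sigma_S\|. \tag{2}$$

## 3 General Meta-Learning PAC-Bayes Bounds

We begin with the combinatorial result on which all our upper bounds rest.

**Theorem 3.1 (Signed reconstruction).** *Let $d\le m\le n$.*

*(a) If $m\ge 2d$, then*
$$\Lambda(n,m)\le \binom{n}{2d}\Big/\binom{m}{2d}\le (en/m)^{2d}.$$

*(b) If $m<2d$, then $\Lambda(n,m)\le (d4^d)^d\,(en/m)^{2d}$.*

*(c) If $\mathcal W$ is linear of dimension $d$, then $\Lambda(n,m)\le(12en/m)^d$.*

*Proof.* See Appendix A. ∎

Let $R_i=R(S_i,Y_i)$ be the reconstruction of order $M$ for $\mathcal W(X_i)$. We define the *extrapolated meta-training loss*
$$\widehat{\mathrm L}_K(u)=\frac1N\sum_{i=1}^N G_i(u),\qquad G_i(u)=\frac12+\sum_{c}R_i(c)\Big(F_u(X_i,c)-\frac12\Big). \tag{3}$$

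**Theorem 3.2 (PAC-Bayes bound without a task-level term).** *Let $d\le M\le K+1$, $N\ge8$ and $\delta\in(0,1)$. For every environment and every family of base-learners, with probability at least $1-\delta$, all hyper-posteriors $\mathcal Q$ satisfy*
$$\Big|\mathbb E_{U\sim\mathcal Q}\big[\mathrm L_K(U)-\widehat{\mathrm L}_K(U)\big]\Big|\le\Lambda(K+1,M)\sqrt{\frac{\mathrm D(\mathcal Q\|\mathcal P)+\log\frac{2\sqrt N}{\delta}}{2N}}. \tag{4}$$

*Proof.* See Appendix B. ∎

For linear classes, the leading factor in (4) has order $(K/M)^d$. The next theorem shows that this factor is necessary, up to logarithms, even for a single hyperparameter. From now on, let
$$r=\min\{d,M-d\},$$
so that $r=0$ when $M=d$.

**Theorem 3.3 (Optimality).** *For every $d$, there are constants $c_d,K_d>0$, a linear class of dimension $d$ and a fixed input distribution with the following property. Let $M\ge d$, $K\ge\max\{K_d,M-1\}$ and $N\ge1$. There are a base-learner and two environments such that every estimator of its $K$-shot loss has error at least*
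$$c_d\min\Big\{1,\ \frac{(K/M)^d}{\sqrt{N\log^rK}}\Big\}$$
*with probability at least $1/4$ in one of the two environments.*

*Proof.* See Appendix C. ∎

## 4 Relation to Existing Results

In the usual case $K=M$, with $M\ge2d$, one unlabeled input per task suffices. The width of (4) is then at most
$$\frac{M+1}{M+1-2d}\sqrt{\frac{\mathrm D(\mathcal Q\|\mathcal P)+\log\frac{2\sqrt N}{\delta}}{2N}} .$$

By comparison, the classic bound of Rezazadeh (2022) multiplies the square root of its complexity term by a factor of order $\sqrt{1/N+1/M}$. That term also contains the task-level KL divergences. The earlier bound applies to more general tasks, but its width does not vanish for fixed $M$.

Table 1 compares the rates for learning a prior, which are stated in the next section.

**Table 1.** Exponent $\beta$ in the rate $N^{-\beta}$ for $M=d$.

| Result | Achievable | Cannot be exceeded |
|---|---|---|
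| VC classes (Yang et al., 2018) | $\dfrac{\alpha^2}{2(d+2\alpha)(\alpha+2(d+1))}$ | $\dfrac{\alpha}{2\alpha+2d}$ |
| VC classes (Theorem 5.1) | $\dfrac{\alpha}{2\alpha+5d}$ | $\dfrac{\alpha}{2\alpha+3d}$ |
| Linear classes (Theorem 5.1) | $\dfrac{\alpha}{2\alpha+3d}$ | $\dfrac{\alpha}{2\alpha+3d}$ |

## 5 New Bounds for Learning the Prior

In this section, all tasks share an input distribution $\mathrm P_X$, and their targets are drawn from an unknown prior $\mathrm P_\star$ on $\mathcal W$. Each task supplies only $M$ labeled examples. Let $\rho(w,w')=\mathrm P_X(w\ne w')$.

We first consider the model of Yang et al. (2018). The class, $\mathrm P_X$ and a reference prior $\mathrm P_0$ are known. The density $f=\mathrm{dP}_\star/\mathrm{dP}_0$ satisfies
$$|f(w)-f(w')|\le H\rho(w,w')^\alpha$$
for given $H>0$ and $\alpha\in(0,1]$. The minimax risk over all such priors is
$$\mathcal M(N,M)=\inf_{\widehat{\mathrm P}}\ \sup_{\mathrm P_\star}\ \mathbb E\|\widehat{\mathrm P}-\mathrm P_\star\|.$$

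**Theorem 5.1 (Minimax rates).** *Let $M\ge d$ and $N\ge1$. The constants $A,a>0$ below depend only on $d,\alpha,H$.*

*(a) Put $\gamma=2d$ for a general VC class and $\gamma=d$ for a linear class. For all $\mathrm P_X$ and $\mathrm P_0$,*
$$\mathcal M(N,M)\le A\Big[(NM^{2\gamma})^{-\frac{\alpha}{2\alpha+d+2\gamma}}+N^{-\frac{\alpha}{2\alpha+d}}\Big].$$

*(b) There are a linear class of dimension $d$ and distributions $\mathrm P_X,\mathrm P_0$, all independent of $N$ and $M$, for which*
$$\mathcal M(N,M)\ge a\Big[\big(NM^{2d}\log^r(eNM)\big)^{-\frac{\alpha}{2\alpha+3d}}+N^{-\frac{\alpha}{2\alpha+d}}\Big].$$

*Proof.* See Appendix D. ∎

The two terms cross at $M= N^{1/(2\alpha+d)}$, up to logarithms. Below this point, for linear classes, doubling the number of labels per task is worth a factor $4^d$ in the number of tasks. Above it, for every VC class, we attain the worst-case rate for observing the targets exactly.

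The class itself is often unknown, as in representation learning. Suppose that each $u$ specifies a prior $\mathrm P_u$ concentrated on a class $\mathcal W_u$ of VC dimension at most $d$. The union of these classes may have infinite VC dimension. The meta-learner need not know $\mathcal W$ or $\mathrm P_X$.

Let $p_u(y|x)=\mathrm P_u\{w:w(x)=y\}$. Write $p_{u,i}$ for its value on the $M$ examples of task $i$, and define $p_\star$ and $p_{\star,i}$ in the same way. The base-learner predicts the most probable label under the posterior of $\mathrm P_u$, with ties and null conditioning events resolved arbitrarily. Let $\mathrm L_K^\star$ be the $K$-shot Bayes risk under $\mathrm P_\star$.

**Theorem 5.2 (Unknown class).** *Let $M\ge4d+2$. With probability at least $1-\delta$, simultaneously for all $\mathcal Q$ and all $K\ge M-1$,*
$$\mathbb E_{\mathcal Q}\mathrm L_K(U)-\mathrm L_K^\star\le2\Big(\frac{e(K+1)}M\Big)^{4d+2}\sqrt{\frac{\mathbb E_{\mathcal Q}\sum_i\log\frac{p_{\star,i}}{p_{U,i}}+2\mathrm D(\mathcal Q\|\mathcal P)+2\log\frac1\delta}{N}}. \tag{5}$$

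*Proof.* See Appendix E. ∎

## 6 Meta-Learning Algorithm

When $\mathcal W$ is known, the meta-learner minimizes $\mathbb E_{\mathcal Q}\widehat{\mathrm L}_K+\mathrm B(\mathcal Q)$, where $\mathrm B(\mathcal Q)$ is the right side of (4). Since (4) is two-sided, with probability at least $1-\delta$ any minimizer $\widehat{\mathcal Q}$ satisfies
$$\mathbb E_{\widehat{\mathcal Q}}\mathrm L_K\le\inf_{\mathcal Q}\big\{\mathbb E_{\mathcal Q}\mathrm L_K+2\mathrm B(\mathcal Q)\big\}.$$

When $\mathcal W$ is unknown, the numerator in (5) is minimized by
$$\widehat{\mathcal Q}(\mathrm du)\propto\mathcal P(\mathrm du)\prod_{i=1}^N p_{u,i}^{1/2}.$$
This is a tempered marginal-likelihood hyper-posterior, as in Rothfuss et al. (2021). It depends on neither $K$ nor $\mathrm P_\star$. If $\mathrm P_\star=\mathrm P_{u^\star}$, comparison with $\mathcal Q=e_{u^\star}$ gives
$$\mathbb E_{\widehat{\mathcal Q}}\mathrm L_K-\mathrm L_K^\star\le2\Big(\frac{e(K+1)}M\Big)^{4d+2}\sqrt{\frac2N\log\frac1{\delta\,\mathcal P(\{u^\star\})}} .$$
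Thus, whenever $\mathcal P(\{u^\star\})>0$, training with $4d+2$ labels per task is asymptotically Bayes optimal at every larger sample size.

## 7 Conclusion

For realizable VC tasks, additional tasks can replace additional labels at a polynomial exchange rate. We have determined its exponent for linear classes, both for bounding the $K$-shot loss and for learning the prior.

For general VC classes, we have only shown that the reconstruction exponent lies between $d$ and $2d$. Whether it always equals $d$ remains open. Our results assume noiseless labels, and the general reconstruction is not claimed to be computationally efficient.

## Appendix A. Proof of Theorem 3.1

### A.1 Erasing one coordinate

Let $C\subseteq\{0,1\}^j$ have VC dimension at most $d<j$. We construct a reconstruction of order $j-1$. Write $c_{-i}$ for $c$ with coordinate $i$ erased, and $R^{(i)}(c_{-i})$ for the corresponding signed measure. Patterns that do not extend to $C$ are assigned the zero measure.

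**The case $j>2d$.** Orient the one-inclusion graph as in Lemma F.1. If $c$ lies on an edge in direction $i$, let $s_i(c)$ be the head of that edge. Otherwise, let $s_i(c)=c$. In both cases, $s_i(c)$ depends only on $c_{-i}$.

Define a stochastic matrix on $C$ by
$$\Pi(c,c')=\frac1j\,\#\{i:s_i(c)=c'\}.$$
The out-degree bound gives $\Pi(c,c)\ge1-d/j$. Hence every row of $I-\Pi$ has $\ell^1$ norm at most $2d/j<1$. The Neumann series shows that $\Pi$ is invertible, and that the rows of $\Pi^{-1}$ have norm at most $j/(j-2d)$.

Viewing measures as row vectors, set $R^{(i)}(c_{-i})=e_{s_i(c)}\Pi^{-1}$. Then
$$\frac1j\sum_iR^{(i)}(c_{-i})=e_c\Pi\,\Pi^{-1}=e_c ,$$
and the cost is at most $j/(j-2d)$.

**The case $d<j\le2d$.** We use a missing pattern, as in the identifiability argument of Yang et al. (2013). Choose $z\in\{0,1\}^j\setminus C$.

For $c\in C$, let $i_1<\dots<i_q$ be the coordinates where $c$ and $z$ differ. Let $c^{(l)}$ be $c$ with $i_1,\dots,i_l$ flipped. For $h\in C$,
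$$\mathbf 1\{h=c^{(l-1)}\}+\mathbf 1\{h=c^{(l)}\}=\mathbf 1\{h_{<i_l}=z_{<i_l},\ h_{>i_l}=c_{>i_l}\}.$$
Since $h\ne z=c^{(q)}$, the alternating sum telescopes to
$$\mathbf 1\{h=c\}=\sum_{i:\,c_i\ne z_i}(-1)^{\#\{l<i:\,c_l\ne z_l\}}\,\mathbf 1\{h_{<i}=z_{<i},\ h_{>i}=c_{>i}\}.$$

Let $R^{(i)}(h_{-i})(c)$ be $j$ times the term with index $i$, or zero if $c_i=z_i$. This satisfies (1). For fixed $h$ and $i$, at most $2^{i-1}$ choices of $c$ give a nonzero term. The cost is therefore at most $j2^{j-1}\le d4^d$.

### A.2 Proof of (a) and (b)

Let $C=\mathcal W(x)$. Every restriction of $C$ has VC dimension at most $d$. Start from $R_n([n],c)=e_c$. Given a reconstruction $R_j$ of order $j>m$, define, for $|S|=j-1$,
$$R_{j-1}(S,y)=\frac1{n-j+1}\sum_{i\notin S}\ \sum_{c\in C_{S\cup\{i\}}}R^{(i)}_{S\cup\{i\}}(y)(c)\;R_j(S\cup\{i\},c).$$
Here $R^{(i)}_{S\cup\{i\}}$ is the construction of Section A.1 for $C_{S\cup\{i\}}$.

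If $S$ and then $i\notin S$ are uniform, then $V=S\cup\{i\}$ is a uniform $j$-set and $i$ is uniform in $V$. Averaging first over $i$ given $V$ shows that
$$\mathbb E_SR_{j-1}(S,h_S)=\mathbb E_VR_j(V,h_V)=e_h .$$

The cost of $R_{j-1}$ is at most the cost of $R_j$ times the one-coordinate cost. For $m\ge2d$, the total is at most
$$\prod_{j=m+1}^n\frac j{j-2d}=\binom n{2d}\Big/\binom m{2d}.$$
The inequalities $(s/k)^k\le\binom sk\le(es/k)^k$ complete (a).

For $m<2d$, the steps with $j>2d$ cost at most $(en/m)^{2d}$ in total. There are at most $d$ further steps, each costing at most $d4^d$. This proves (b).

### A.3 Proof of (c)

**A generic arrangement.** Choose a parameter $\theta_c$ realizing each $c\in C=\mathcal W(x)$. Lowering the thresholds $b(x_j)$ slightly makes all the defining inequalities strict, without changing these labels.

Add $d+1$ auxiliary hyperplanes bounding a simplex that contains every $\theta_c$ in its interior. Perturb all $n'=n+d+1\le3n$ affine functions slightly, so that any $d$ of the hyperplanes meet in a single point lying on no other hyperplane. For a small perturbation, the labels of the $\theta_c$ are unchanged and the simplex stays bounded.

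Extend each $c$ by its auxiliary labels, which are the same for all $c$. The closed cell $\Delta_c$ containing $\theta_c$ is a bounded simple polytope.

Choose a linear functional $\xi$ that is nonconstant on every line of the arrangement. For a $d$-set $V\subseteq[n']$, let $v_V$ be the corresponding vertex. The hyperplanes in $V$ form $2^d$ orthants. On exactly one of them, $v_V$ is the unique minimizer of $\xi$. Let $o_V\in\{0,1\}^V$ be the label pattern of that orthant.

**A signed identity.** Apply Lemma F.3 to each $\Delta_c$ at the point $\theta_h$. This gives, for every $h\in C$,
$$e_h=\sum_{|V|=d}\mathbf 1\{h_V=o_V\}\,\kappa_V,\qquad \kappa_V=\sum_{c\in C:\ v_V\in\Delta_c}(-1)^{\#\{i\in V:\,c_i\ne(o_V)_i\}}e_c . \tag{6}$$
At most $2^d$ cells meet $v_V$, so $\|\kappa_V\|\le2^d$.

**Using the remaining labels.** Draw independent uniform subsets $V,B\subseteq[n']$ of sizes $d$ and $m-d$. Define
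$$Z=\binom{n'}d\,\mathbf 1\{h_V=o_V\}\;\kappa_V\big|_{\{c:\ c_B=h_B\}} .$$
Restricting (6) to $\{c:c_B=h_B\}$ leaves $e_h$ unchanged, so $\mathbb EZ=e_h$. Moreover, $Z$ depends on $h$ only through its labels on $S'=V\cup B$.

Fix $h$ and $S'$, and suppose that $Z\ne0$. Then some cell meeting $v_V$ agrees with $h$ on $S'\setminus V$. Hence $v_V$ lies in the closed cell of $h$ in the subarrangement $S'$. Since $h_V=o_V$, this cell is contained in the orthant $o_V$, so $v_V$ is its unique $\xi$-minimizer.

Thus at most one $V\subseteq S'$ can give $Z\ne0$. By symmetry, $V$ is uniform among the $d$-subsets of $S'$, conditionally on $S'$. Since $|S'|\ge\max\{d,m-d\}\ge m/2$,
$$\big\|\mathbb E[Z\mid S']\big\|\le2^d\binom{n'}d\Big/\binom{|S'|}d\le\Big(\frac{2en'}{|S'|}\Big)^d\le\Big(\frac{12en}m\Big)^d .$$

Finally, $S'\cap[n]$ has at most $m$ elements and a permutation-invariant law. Complete it at random to a uniform $m$-subset $S$ of $[n]$. The measure $\mathbb E[\,\mathbb E[Z\mid S']\mid S\,]$ depends only on $(S,h_S)$, because the auxiliary labels are known. It has mean $e_h$ and obeys the same norm bound. ∎

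## Appendix B. Proof of Theorem 3.2

Condition on $T_i$ and $X_i$. By (1), the mean of $R_i$ over $S_i$ is $e_{w_{T_i}(X_i)}$. Hence $\mathbb EG_i(u)=\mathrm L_K(u)$ for every $u$.

Write $\Lambda=\Lambda(K+1,M)$. From (3), $|G_i(u)-\frac12|\le\Lambda/2$. Therefore
$$\frac12+\frac{G_i(u)-\frac12}{\Lambda}$$
is a $[0,1]$-valued function of $u$ and of the i.i.d. observation $(X_i,S_i,Y_i)$. Applying Lemma F.4 and multiplying by $\Lambda$ proves (4). ∎

## Appendix C. Proof of Theorem 3.3

Let $\mathcal X=[d]\times[0,1]$, with $\mathrm P_X$ uniform, and let
$$w_\theta(i,t)=\mathbf 1\{\theta_i\ge t\},\qquad\theta\in[0,1]^d .$$
This class is linear of dimension $d$, and $\rho(w_\theta,w_{\theta'})=\|\theta-\theta'\|_1/d$. We identify a prior with its Lebesgue density on $[0,1]^d$. Unlabeled inputs are independent of the target, so they can be ignored.

**Lemma C.1.** *Let $k$ be a positive multiple of $4$. Let $I_1,\dots,I_d\subseteq[\frac14,\frac34]$ be intervals of length $\ell$ with endpoints in $\mathbb Z/k$. Put*
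$$g(\theta)=\prod_ig_i(\theta_i),\qquad g_i(s)=\mathbf 1_{I_i}(s)\sin(2\pi ks).$$
*Suppose that densities $f,f'\ge\frac12$ satisfy $f-f'=2\eta g$. Then the KL divergence between the corresponding laws of one task with $M\ge d$ examples is at most*
$$8\eta^2\min\big\{\ell^d,\ (8M^2\ell/k^2)^d\log^rk\big\}.$$

*Proof.* The KL divergence is at most the $\chi^2$ divergence. By data processing, it is at most $\int(f-f')^2/f'\le8\eta^2\ell^d$.

For the second bound, condition on the inputs. Those in block $i$ partition $[0,1]$ into intervals, and the labels identify the product of intervals that contains $\theta$. The conditional $\chi^2$ divergence is thus at most $8\eta^2\prod_i\zeta_i$, where
$$\zeta_i=\sum_{J}\frac{(\int_Jg_i)^2}{|J|}$$
and $J$ ranges over the partition in block $i$.

The function $s\mapsto\int_0^sg_i$ vanishes outside $I_i$ and takes values in $[0,1/k]$. So $\int_Jg_i=0$ unless an endpoint of $J$ is an input $t\in I_i$. In all cases, $|\int_Jg_i|\le\min\{|J|,1/k\}$.

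If the other endpoint is $0$ or $1$, then $|J|\ge\frac14$ and the term is at most $4/k^2$. If it is another input $t'$, the term is at most
$$\min\{|t-t'|,\ (k^2|t-t'|)^{-1}\},$$
whose integral over $t'$ is at most $(1+2\log k)/k^2$.

Given the block counts $m_1,\dots,m_d$, the $\zeta_i$ are independent, and
$$\mathbb E\zeta_i\le\frac{m_i\ell}{k^2}\big(8+(m_i-1)(1+2\log k)\big).$$
The product vanishes unless every $m_i\ge1$. In that case, at most $r$ blocks have $m_i\ge2$. Each such block contributes at most $8M^2\ell k^{-2}\log k$, and each other block at most $8\ell k^{-2}$. ∎

We now prove the theorem. Take all $I_i=[\frac14,\frac34]$, and let $f_\pm=1\pm\eta g$ with $0<\eta\le\frac12$. Then $\int g=0$, $\int g^2=4^{-d}$, and $g$ is $2\pi k$-Lipschitz for the $\ell^1$ norm.

The base-learner sets $\hat\theta_i$ to the largest positively labeled input in block $i$, or to zero if there is none. It outputs $1-w_{\hat\theta}$ with probability $(1+g(\hat\theta))/2$, and $w_{\hat\theta}$ otherwise.

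Since $\mathbb P(\theta_i-\hat\theta_i>s)\le(1-s/d)^K$, we have $\mathbb E\|\theta-\hat\theta\|_1\le d^2/(K+1)$. The expected error $\mathrm{err}(\theta)$ on the target $w_\theta$ therefore satisfies
$$\Big|\mathrm{err}(\theta)-\frac{1+g(\theta)}2\Big|\le\varepsilon,\qquad \varepsilon=\frac{(\pi k+1)d^2}{K+1}.$$

Let $k$ be the largest multiple of $4$ for which $\varepsilon\le4^{-d-1}$. For $K\ge K_d$, this $k$ is positive, at most $K$, and at least a $d$-dependent multiple of $K$. The two $K$-shot losses differ by
$$2\eta\int g\cdot\mathrm{err}\ \ge\ \eta4^{-d}-2\eta\varepsilon\ \ge\ \tfrac12\eta4^{-d}.$$

Choose
$$\eta=\min\Big\{\frac12,\ \frac{(k/2M)^d}{4\sqrt{N\log^rk}}\Big\}.$$
By Lemma C.1 with $\ell=\frac12$, the KL divergence between the two laws of all $N$ tasks is at most $\frac12$. By Pinsker's inequality, every test between them errs with probability at least $\frac14$ under one of them.

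An estimate defines a test by choosing the nearer of the two losses. Whenever this test errs, the estimation error is at least $\eta4^{-d-1}$. This proves the theorem. ∎

## Appendix D. Proof of Theorem 5.1

### D.1 The upper bound

Fix $n\ge1$. By Lemma F.2, there is a $(1/n)$-cover $w_1,\dots,w_J$ of $\mathcal W$ with $J\le e(d+1)(2en)^d$.

For a labeled sample $(x,c)$ of size $n$, let $\hat w_{x,c}$ be the Bayes classifier under $\mathrm P_0$, defined arbitrarily for null patterns. Let $\iota(x,c)$ be the index of a cover element nearest to it.

**Accuracy of the index.** Let $W\sim\mathrm P_0$ and $X\sim\mathrm P_X^n$, and let $p_0(\cdot|x)$ be the law of the labels under $\mathrm P_0$. The Bayes risk is the expectation, over $n+1$ inputs, of $\sum\min\{p_0(c|x),p_0(c'|x)\}$, where the sum runs over the edges $\{c,c'\}$ in direction $n+1$.

By exchangeability and Lemma F.1, this risk is at most $d/(n+1)$, as in Haussler, Kearns & Schapire (1994). Put $I=\iota(X,W(X))$. The triangle inequality gives
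$$\mathbb E\rho(W,w_I)\le2\,\mathbb E\rho(W,\hat w_{X,W(X)})+\frac1n\le\frac{2d+1}n. \tag{7}$$

**Bias.** Define
$$\nu_j(w)=\mathbb P_X\{\iota(X,w(X))=j\},\qquad q_j=\int\nu_j\,\mathrm{dP}_\star,\qquad q_j^0=\int\nu_j\,\mathrm{dP}_0 .$$
Let $\bar f=\sum_j\nu_jq_j/q_j^0$, omitting the indices with $q_j^0=0$.

Let $W'$ be a conditionally independent copy of $W$ given $I$. Then $\bar f(W)=\mathbb E[f(W')\mid W]$. By Jensen's inequality and (7),
$$\|\bar f-f\|_{L^1(\mathrm P_0)}\le H\,\mathbb E\rho(W,W')^\alpha\le H\Big(\frac{4d+2}n\Big)^\alpha. \tag{8}$$

**Estimation error.** If $n>M$, add $n-M$ draws from $\mathrm P_X$ to each task, shuffle, and form $R_i$. Set $\Lambda=\Lambda(n,M)$. If $n\le M$, keep $n$ examples, let $R_i$ be the unit mass at their labels, and set $\Lambda=1$.

The vectors $\big(R_i\{c:\iota(X_i,c)=j\}\big)_{j\le J}$ are i.i.d., with mean $q$ by (1). Their $\ell^1$ norms, and hence their $\ell^2$ norms, are at most $\Lambda$. Let $\hat q$ be their average, and put $\hat f=\sum_j\nu_j\hat q_j/q_j^0$. Then
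$$\mathbb E\|\hat f-\bar f\|_{L^1(\mathrm P_0)}\le\mathbb E\|\hat q-q\|_1\le\sqrt{J\,\mathbb E\|\hat q-q\|_2^2}\le\Lambda\sqrt{J/N}. \tag{9}$$
Taking the positive part of $\hat f$ and normalizing at most doubles the error. If the positive part is zero, we output $\mathrm P_0$.

By (8), (9) and Theorem 3.1, the risk is at most a constant times
$$n^{-\alpha}+\frac{n^{d/2}\max\{1,(n/M)^\gamma\}}{\sqrt N}.$$
The choice
$$n=\Big\lceil\min\big\{(NM^{2\gamma})^{1/(2\alpha+d+2\gamma)},\ N^{1/(2\alpha+d)}\big\}\Big\rceil$$
proves (a).

### D.2 The lower bound

Use the class of Appendix C, with $\mathrm P_0$ uniform. For a positive multiple $k$ of $4$, divide $[\frac14,\frac34]^d$ into $(k/2)^d$ cubes of side $1/k$. Let $g^{(j)}$ be the function in Lemma C.1 for cube $j$. For signs $\omega_j\in\{-1,1\}$, put
$$f_\omega=1+\eta\sum_j\omega_jg^{(j)},\qquad\eta=\min\Big\{\frac12,\frac H{2\pi d}\Big\}k^{-\alpha}.$$

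These are densities bounded below by $\frac12$. They satisfy the Hölder condition, because, with $\rho=\rho(w_\theta,w_{\theta'})$,
$$|f_\omega(\theta)-f_\omega(\theta')|\le\eta\min\{2,2\pi dk\rho\}\le2\pi d\,\eta\,(k\rho)^\alpha\le H\rho^\alpha .$$

By Lemma C.1 with $\ell=1/k$, changing one sign gives an $N$-task KL divergence of at most
$$8N\eta^2\min\{k^{-d},\ 8^dM^{2d}k^{-3d}\log^rk\}. \tag{10}$$

Suppose that (10) is at most $\frac12$. By Pinsker's inequality, the pointwise minimum of any two neighboring data laws has mass at least $\frac12$. The two possible restrictions of the prior to cube $j$ are at distance $2\eta(2/(\pi k))^d$. By the triangle inequality, the two expected errors on that cube sum to at least half this distance.

Averaging over $\omega$ and summing over cubes, as in Assouad's argument, gives
$$\mathcal M(N,M)\ge\Big(\frac k2\Big)^d\cdot\frac14\cdot2\eta\Big(\frac2{\pi k}\Big)^d=\frac{\eta}{2\pi^d}.$$

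For a sufficiently large constant $A_0$, (10) is at most $\frac12$ when $k$ is either of the numbers
$$A_0N^{1/(2\alpha+d)},\qquad A_0\big(NM^{2d}\log^r(eNM)\big)^{1/(2\alpha+3d)},$$
rounded up to a multiple of $4$. For the second choice, we use that $\log k$ is at most a $d$-dependent multiple of $(1+\log A_0)\log(eNM)$. Averaging the two resulting lower bounds proves (b). ∎

## Appendix E. Proof of Theorem 5.2

Let $\mu_u^{(j)}$ and $\mu_\star^{(j)}$ be the laws of $j$ labeled examples from one task under the two priors. Define the squared Hellinger distance
$$\mathsf h^2(u)=1-\mathbb E_{X\sim\mathrm P_X^M}\sum_y\sqrt{p_u(y|X)\,p_\star(y|X)} .$$
By Cauchy–Schwarz, $\|\mu_u^{(M)}-\mu_\star^{(M)}\|\le2\sqrt{2\mathsf h^2(u)}$.

**Extrapolation.** By Sauer's lemma, $\mathcal W\cup\mathcal W_u$ has at most $2\sum_{j\le d}\binom{2d+2}j<2^{2d+2}$ patterns on $2d+2$ points. Its VC dimension is therefore at most $2d+1$.

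For $n=K+1$, apply (2) and Theorem 3.1(a) to $\sigma=p_u(\cdot|x)-p_\star(\cdot|x)$. Its marginal on $S$ is $p_u(\cdot|x_S)-p_\star(\cdot|x_S)$. Integrating over $x$ gives
$$\|\mu_u^{(n)}-\mu_\star^{(n)}\|\le(en/M)^{4d+2}\,\|\mu_u^{(M)}-\mu_\star^{(M)}\| .$$

The risk of any fixed learner differs between the two priors by at most half the left side. The base-learner with hyperparameter $u$ is optimal under $\mathrm P_u$. Comparing it with the Bayes learner for $\mathrm P_\star$ yields
$$\mathrm L_K(u)-\mathrm L_K^\star\le2(en/M)^{4d+2}\sqrt{2\mathsf h^2(u)}. \tag{11}$$

**The environment level.** We use the standard affinity argument (Zhang, 2006). For each $u$, independence of the tasks gives
$$\mathbb E\prod_i\sqrt{p_{u,i}/p_{\star,i}}=(1-\mathsf h^2(u))^N\le e^{-N\mathsf h^2(u)} .$$
Multiply by $e^{N\mathsf h^2(u)}$, integrate over $\mathcal P$, and apply Markov's inequality and Lemma F.5. With probability at least $1-\delta$, all $\mathcal Q$ satisfy
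$$N\,\mathbb E_{\mathcal Q}\mathsf h^2(U)\le\frac12\,\mathbb E_{\mathcal Q}\sum_i\log\frac{p_{\star,i}}{p_{U,i}}+\mathrm D(\mathcal Q\|\mathcal P)+\log\frac1\delta .$$
This event does not depend on $K$. Averaging (11) over $\mathcal Q$ and using Jensen's inequality proves (5). ∎

## Appendix F. General Lemmas

This appendix states the published results used above. The *one-inclusion graph* of $C\subseteq\{0,1\}^j$ joins two members when they differ in exactly one coordinate.

**Lemma F.1 (Haussler, Littlestone & Warmuth, 1994).** *If $C$ has VC dimension at most $d$, its one-inclusion graph has an orientation with all out-degrees at most $d$.*

Charging each edge to its tail shows that $\sum_{\{c,c'\}}\min\{p(c),p(c')\}\le d$ for every probability distribution $p$ on $C$, where the sum runs over edges.

**Lemma F.2 (Haussler, 1995).** *For any $\mathrm P_X$ and $0<\varepsilon\le1$, a class of VC dimension at most $d$ has an $\varepsilon$-cover in $\rho$ of size at most $e(d+1)(2e/\varepsilon)^d$.*

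**Lemma F.3 (Varchenko, 1987; Lawrence, 1991).** *Let $\Delta\subset\mathbb R^d$ be a bounded, full-dimensional simple polytope, and let $\xi$ be a linear functional that is nonconstant on every edge. At each vertex $v$, take the $d$ outgoing edge vectors and reverse those along which $\xi$ decreases. Let $\mathrm{ind}(v)$ be the number reversed, and let $O_v$ be the cone with apex $v$ spanned by the resulting vectors. Then, for every $\theta$ lying on no facet hyperplane,*
$$\mathbf 1_\Delta(\theta)=\sum_v(-1)^{\mathrm{ind}(v)}\,\mathbf 1_{O_v}(\theta).$$

**Lemma F.4 (Maurer, 2004, with Pinsker's inequality).** *Let $Z_1,\dots,Z_N$ be i.i.d., with $N\ge8$, and let $g(u,z)\in[0,1]$. With probability at least $1-\delta$, all $\mathcal Q$ satisfy*
$$\Big|\mathbb E_{U\sim\mathcal Q}\Big[\mathbb E_Zg(U,Z)-\frac1N\sum_ig(U,Z_i)\Big]\Big|\le\sqrt{\frac{\mathrm D(\mathcal Q\|\mathcal P)+\log(2\sqrt N/\delta)}{2N}} .$$

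**Lemma F.5 (Donsker–Varadhan).** *For any $\varphi:\mathcal U\to[-\infty,\infty)$ that is bounded above, and any $\mathcal Q$ with $\mathrm D(\mathcal Q\|\mathcal P)<\infty$,*
$$\mathbb E_{\mathcal Q}\varphi\le\mathrm D(\mathcal Q\|\mathcal P)+\log\mathbb E_{\mathcal P}e^{\varphi}.$$
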